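# Optimal Gradient Complexity of Non-convex M-estimation via Cached Secants

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex losses are valued in classification and robust regression, and under standard statistical assumptions their empirical minimizers can be computed. Qu, Li and Xu showed that SVRG and SAGA reach accuracy $\varepsilon$ with $O((n+n^{2/3}L^2/\mu_0^2)\log(1/\varepsilon))$ gradient evaluations, given $n\gtrsim p\log n$ samples in dimension $p$. We show that SVRG with four cached numbers per sample needs only $n\log_\phi\log(1/\varepsilon)+O(n)$ evaluations, given $n\gtrsim p$ samples. Here $\phi$ is the golden ratio, the constant in $O(n)$ is absolute, and each step still costs $O(p)$ operations. For classification, and for regression with light-tailed noise, a refinement matches our lower bound for all randomized first-order algorithms up to an additive $O(n)$.

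## 1 Introduction

Many estimators in machine learning minimize a non-convex objective. Such problems are intractable in the worst case, but they often become easy when the data follow a statistical model. This paper asks exactly how easy, for the M-estimator

$$\hat\theta=\arg\min_{\|\theta\|\le r}R_n(\theta),\qquad R_n(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta).$$

We treat two examples. In binary classification, $\ell_i(\theta)=(y_i-\zeta(\langle x_i,\theta\rangle))^2$ for an increasing function $\zeta$ such as the logistic function. In robust regression, $\ell_i(\theta)=\rho(y_i-\langle x_i,\theta\rangle)$ for a function $\rho$ such as Tukey's bisquare. We call $\zeta$ or $\rho$ the *link*.

Mei, Bai and Montanari [2] proved that $R_n$ inherits the benign landscape of the population loss, so that gradient descent converges linearly to $\hat\theta$. Qu, Li and Xu [1] extended this to SVRG [3] and SAGA [4], with gradient complexity

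$$O\big((n+n^{2/3}L^2/\mu_0^2)\log(1/\varepsilon)\big).\tag{1}$$

Here $L$ is the smoothness of a single loss, which typically grows linearly with $p$, and $\mu_0$ is a curvature constant of the population loss. They asked whether $L^2/\mu_0^2$ can be replaced by $L/\mu_0$.

Our starting point is that $\nabla\ell_i(\theta)$ is $x_i$ times a scalar function of $\langle x_i,\theta\rangle$. As the iterates converge, the line through the last two evaluations of this function predicts it better and better. We evaluate the function again only when the prediction is too coarse for the current stage. The stages at which a sample is evaluated then grow like the Fibonacci numbers.

**Summary of contribution.** Let $\phi=(1+\sqrt5)/2$ and

$$\Phi(\varepsilon,x)=\log_\phi\Big(1+\frac{\log(1/\varepsilon)}{\log x}\Big).$$

- With cached secants, the batch gradient method, SVRG and SAGA all converge globally with leading gradient complexity $n\log_\phi\log(1/\varepsilon)$. For SVRG the whole bound is free of the condition number.
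- With an initial lookup table, SVRG needs $n\Phi(\varepsilon,n)+O(n)$ evaluations in classification and in regression with light-tailed noise. Every randomized first-order algorithm needs at least $n\Phi(\varepsilon,n)-9n$.
- Without any cache, projected SVRG and SAGA need $O(n\log(2/\varepsilon))$ evaluations. This answers the question of [1].
- The required sample size is linear in $p$.

## Related work

The landscape analysis of these problems is due to [2]. Foster, Sekhari and Sridharan [5] gave norm-based uniform bounds on gradients. Montanari and Saeed [6] study local minima for Gaussian features as $n/p$ tends to a constant. Our Theorem 1 follows the two-region argument of [1, 2] and removes the logarithm by using dimension-free Lipschitz constants.

Variance reduction has improved since [1], for instance under the Polyak–Łojasiewicz condition [7] and under quasar-convexity with interpolation [8]. For strongly convex sums with condition number $\varrho\ll n$, Hannah et al. [9] tune SVRG to complexity $O(n+n\log(1/\varepsilon)/\log(n/\varrho))$ and show that this is optimal among oblivious methods. We borrow their idea of contracting by a large factor in each epoch. Our Lyapunov function for SAGA is of the kind used in [10]. All these complexity bounds grow at least linearly in $\log(1/\varepsilon)$.

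Keeping a secant model of each summand goes back to the partitioned updates of Griewank and Toint [11]. Incremental Newton and quasi-Newton methods [12, 13, 14] converge superlinearly near the minimizer of a strongly convex sum, at a cost of at least order $p^2$ per step. Lazy reuse of gradients appears in [15], and lazily refreshed Taylor models appear in [16]. Interpolating the loss from a grid, as our table does, is the idea of [17, 18].

For a single scalar equation, the order $\phi$ of the secant method is classical. Novak, Ritter and Woźniakowski [19] showed that scalar zero finding has average complexity of order $\log\log(1/\varepsilon)$ under a Wiener-type prior, and our lower bound also uses a Gaussian prior.

A local superlinear rate is therefore to be expected. What is new, to our knowledge, is a global bound for these non-convex problems that keeps the step cost of SVRG and is optimal up to a constant number of passes.

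## 2 Problem setup and Assumption

The samples $(x_i,y_i)$ are i.i.d. Let $B=\{\theta\in\mathbb R^p:\|\theta\|\le r\}$, and suppose the true parameter satisfies $\|\theta^*\|\le r/3$. In both problems the features satisfy

$$\mathbb E e^{\langle\lambda,X\rangle}\le e^{\tau^2\|\lambda\|^2/2}\ \text{ for all }\lambda,\qquad \mathbb E XX^T\succeq\gamma\tau^2I,\quad 0<\gamma\le1 .$$

**Assumption 1 (Binary classification).** $Y\in\{0,1\}$ and $\mathbb P(Y=1\mid X)=\zeta(\langle X,\theta^*\rangle)$. The function $\zeta:\mathbb R\to[0,1]$ has $\zeta'>0$, and its first three derivatives are bounded by $L_\zeta$.

**Assumption 2 (Robust regression).** $Y=\langle X,\theta^*\rangle+\epsilon$, where $\epsilon$ is symmetric and independent of $X$. The score $\psi=\rho'$ is odd and nonnegative on $[0,\infty)$. We have $|\psi|,|\psi'|\le L_\psi$, and $\psi'$ is $L_\psi$-Lipschitz. The function $g(z)=\mathbb E\psi(z+\epsilon)$ satisfies $g(z)>0$ for $z>0$, and $g'(0)>0$.

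These are the assumptions of [1, 2], except that $\psi'$ need only be Lipschitz, as it is for Tukey's loss.

In both cases

$$\nabla\ell_i(\theta)=h_i(\langle x_i,\theta\rangle)\,x_i,\qquad h_i(t)=2(\zeta(t)-y_i)\zeta'(t)\quad\text{or}\quad h_i(t)=-\psi(y_i-t).$$

The quantities $|h_i|$, $|h_i'|$ and the Lipschitz constant of $h_i'$ are at most $M$, where $M=6L_\zeta^2+2L_\zeta$ or $M=L_\psi$. Algorithms know the data and use exact arithmetic. One *gradient evaluation* is one call for some $\nabla\ell_i(\theta)$ with $\theta\in\mathbb R^p$, and it reveals one value of $h_i$. If $x_i=0$, the loss is constant and we set $h_i=0$.

Let $R(\theta)=\mathbb E[\ell_1(\theta)-\ell_1(\theta^*)]$. Lemmas 1 and 5 recall from [2] that there is $\mu_0>0$, independent of $n$ and $p$, such that

$$\nabla R(\theta^*)=0,\qquad\langle\nabla R(\theta),\theta-\theta^*\rangle\ge\mu_0\|\theta-\theta^*\|^2\quad(\theta\in B).\tag{2}$$

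Put $\kappa=M\tau^2/\mu_0$. Decreasing $\mu_0$ if necessary, we assume $\kappa\ge1/(r\tau)$. By rescaling the features, the parameter and the loss, we may and do take $\tau=M=1$, so that $\mu_0=1/\kappa$.

For a failure probability $\delta\in(0,1)$, our sample size condition is

$$\Lambda:=\frac nd\ \ge\ C_0\,\kappa^4\log(2\kappa),\qquad d:=p+\log(1/\delta).\tag{3}$$

Throughout, $c,C,C_0,C_1,C_2$ and the constants in $O(\cdot)$ are absolute.

## 3 Algorithm and Analysis

Each sample stores the two most recent points at which $h_i$ was evaluated, together with the two values. The caches start empty.

> **Algorithm 1: $\mathrm{Deriv}(i,t,\xi)$**
>
> 1. If $t$ is a stored point, return its stored value.
> 2. If two points $t',t''$ are stored and $|t-t'|\,|t-t''|\le2\xi$, return the value at $t$ of the line through $(t',h_i(t'))$ and $(t'',h_i(t''))$.
> 3. Otherwise evaluate $h_i(t)$, update the cache and return the value.

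Since $h_i(t)+t^2/2$ is convex and $h_i(t)-t^2/2$ is concave, the second divided differences of $h_i$ lie in $[-\frac12,\frac12]$. Hence the returned value is always within $\xi$ of $h_i(t)$.

Let $\mu=1/(4\kappa)$, and let $\Pi_B$ be the projection onto $B$.

> **Algorithm 2: cached batch gradient, SVRG and SAGA**
>
> Start from any $\theta\in B$. For each stage $s=0,\dots,S-1$, set $\xi_s=\frac12\mu rq^{s+1}$. Write $\bar h_j$ for the result of calling $\mathrm{Deriv}(j,\langle x_j,\theta\rangle,\xi_s)$ at the current $\theta$.
>
> 1. Set $\alpha_j=\bar h_j$ for all $j$. SVRG does this in every stage, SAGA only in stage $0$, and the batch method never.
> 2. Repeat the step $\theta\leftarrow\Pi_B(\theta-\eta v)$ a total of $m$ times, with $v$ formed as follows.
>    - Batch: $v=\frac1n\sum_j\bar h_jx_j$.
>    - SVRG and SAGA: draw $i$ uniformly and set $v=(\bar h_i-\alpha_i)x_i+\frac1n\sum_j\alpha_jx_j$. SAGA then stores this value of $\bar h_i$ in $\alpha_i$.
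>
> Output the last $\theta$.

The parameters are $S=\lceil\log(3/\varepsilon)/\log(1/q)\rceil$ and the following.

| Method | $\eta$ | $m$ | $q$ |
|---|---|---|---|
| Batch | $\mu/28$ | $\lceil84/\mu^2\rceil$ | $1/2$ |
| SVRG | $\log\Lambda/(\mu n)$ | $n$ | $\Lambda^{-1/8}$ |
| SAGA | $1/(\mu n)$ | $5n$ | $1/2$ |

*SVRG with a table* first evaluates $h_i$ for each of the two labels (in regression, $\psi$) on a grid of spacing $2/\sqrt n$ in $[-2\sqrt n,2\sqrt n]$. This takes at most $4n+2$ gradient evaluations. In stages with $\xi_s\ge1/n$ it answers all calls by linear interpolation in the table. In later stages it uses Algorithm 1.

### 3.1 Theoretical results

All our upper bounds rest on the following description of the landscape.

**Theorem 1 (Landscape).** *Suppose Assumption 1 or 2 holds, together with (3). With probability at least $1-\delta$,*

$$\frac1n\sum_ix_ix_i^T\preceq2I,\qquad\max_i\|x_i\|^2\le D:=C_1d\log\Lambda,\tag{4}$$

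*and there is a point $\hat\theta$ with $\|\hat\theta-\theta^*\|\le r/12$ such that*

$$\nabla R_n(\hat\theta)=0,\qquad\langle\nabla R_n(\theta),\theta-\hat\theta\rangle\ge\mu\|\theta-\hat\theta\|^2\quad(\theta\in B).\tag{5}$$

By (4), $\nabla R_n$ is 2-Lipschitz. Integrating along segments gives

$$\tfrac\mu2\|\theta-\hat\theta\|^2\le R_n(\theta)-R_n(\hat\theta)\le\|\theta-\hat\theta\|^2\qquad(\theta\in B).$$

So $\hat\theta$ is the unique minimizer on $B$, and bounds on the distance also bound the objective gap.

**Theorem 2 (Binary classification).** *Suppose Assumption 1 and (3) hold. Fix any data in the event of Theorem 1 and any $\varepsilon\in(0,1)$. Each method outputs $\theta$ with $\mathbb E\|\theta-\hat\theta\|^2\le\varepsilon^2r^2$. Its number $N$ of gradient evaluations satisfies the following bound, for some random variable $Z\ge0$.*

- *Batch gradient: $N\le n\Phi(\varepsilon,2)+Z$, with $\mathbb EZ\le Cn\kappa^2\log(2\kappa)$.*
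- *SAGA: $N\le n\Phi(\varepsilon,2)+Z$, with $\mathbb EZ\le Cn\log(2\kappa)$.*
- *SVRG: $N\le n\Phi(\varepsilon,\Lambda)+Z$, with $\mathbb EZ\le Cn$.*
- *SVRG with a table: $N\le n\Phi(\varepsilon,n)+Z$, with $\mathbb EZ\le Cn$.*

*If every call is instead answered by an exact evaluation, the same accuracy is reached with $N\le Cn(1+\log(1/\varepsilon)/\log\Lambda)$ for SVRG and $N\le Cn\log(2/\varepsilon)$ for SAGA.*

We compare this with [1].

- The last statement concerns ordinary projected SVRG and SAGA. It removes the term $n^{2/3}L^2/\mu_0^2$ from (1), which is more than [1] asked for.
- The sample size constant in [1] is stated as absolute, but the proof there requires $n/\log n\gtrsim p/(\mu_0r_0)^2$, where $r_0$ is the radius of local convexity. With $r_0\asymp\mu_0$ this reads $n\gtrsim\kappa^4p\log n$. Condition (3) replaces $\log n$ by $\log(2\kappa)$. It also allows $\delta$ to be exponentially small in $n$.
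- The cache saves gradient evaluations and leaves the arithmetic cost unchanged. Cached SVRG performs $O(np(1+\log(1/\varepsilon)/\log\Lambda))$ operations and stores $O(n+p)$ numbers besides the data.

**Theorem 3 (Robust regression).** *Theorem 2 holds with Assumption 2 in place of Assumption 1. For SVRG with a table, and only there, we additionally require $\max_i|y_i|\le\sqrt n$.*

The last theorem shows that the bound $n\Phi(\varepsilon,n)$ is optimal, including its leading constant.

**Theorem 4 (Lower bound).** *Consider either problem with $X\sim\mathcal N(0,I_p)$, $\theta^*=e_1$, $r=3$ and, in regression, $\mathcal N(0,1)$ noise. Let $n\ge C_2p$. There is a family of links, each satisfying the corresponding assumption with $M,\kappa\le C$, for which the following holds for every $\varepsilon\in(0,1)$.*

*Let a randomized algorithm know the data and the family, and let it make at most $N$ queries, each returning some $(\ell_i(\theta),\nabla\ell_i(\theta))$. Suppose that for every link in the family it outputs a point within $\varepsilon r$ of a minimizer of $R_n$ on $B$, with probability at least $1/2$ over the data and its own randomness. Then*

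$$N\ge n\Phi(\varepsilon,n)-9n.$$

Run SVRG with a table for accuracy $\varepsilon/4$, and stop it after $n\Phi(\varepsilon,n)+Cn$ evaluations. By Markov's inequality it meets the requirement of Theorem 4. The optimal complexity is therefore $n\Phi(\varepsilon,n)\pm O(n)$, for every $\varepsilon$ and every $p\le n/C_2$.

## 4 Roadmap of the proof

The upper bound has two steps. First, inequality (5) shows that each method contracts by a factor $q$ per stage, even when its scalar derivatives have errors of order $q^s$ (Lemmas 2 and 3).

Second, suppose a sample was last evaluated in stages $\sigma''$ and $\sigma'$. Its secant is then typically accurate to about $q^{\sigma'+\sigma''}$, so it lasts until about stage $\sigma'+\sigma''$. In high dimension some features can align with the current error and break this estimate. Lemma 4 shows that for SVRG there are only $O(n)$ such calls in the whole run, and that each costs $O(1)$ extra evaluations.

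For the lower bound, the samples use the link in $n$ disjoint windows near the solution. We perturb the link at random on many scales. If the two nearest queries are at distances $s'$ and $s''$ from the relevant point of a window, the derivative there remains uncertain by about $s's''$. Each window thus obeys its own Fibonacci recursion, and the costs add up.

## 5 Conclusion and future work

We have determined the gradient complexity of the two problems of [1] up to a constant number of passes. For regression with very heavy-tailed noise, a further gap of at most $n\log_\phi(\log n/\log\Lambda)$ remains. This is $O(n)$ when, for example, $d\le n^{0.99}$.

The lower bound applies to algorithms that access the link through its first-order oracle, as SVRG and SAGA do. It does not bound the running time for one explicitly given link. The optimal arithmetic cost, the effect of rounding errors on the cache, and the sparse regime $p\gg n$ are left open.

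# Appendix

## A Binary classification

We begin with the population loss, following [2].

**Lemma 1.** *Under Assumption 1, (2) holds with a constant $\mu_0>0$ that depends only on $\zeta,\gamma,r$.*

*Proof.* Let $w=\theta-\theta^*$ and $T=2r\sqrt{\log(16/\gamma)}$. Let $E$ be the event that $|\langle X,\theta\rangle|\le T$ and $|\langle X,\theta^*\rangle|\le T$. Sub-Gaussianity gives $\mathbb P(E^c)\le4e^{-T^2/(2r^2)}$ and $\mathbb E\langle X,w\rangle^4\le16\|w\|^4$. By Cauchy–Schwarz,

$$\mathbb E[\langle X,w\rangle^2\mathbf 1_E]\ge\tfrac\gamma2\|w\|^2.\tag{6}$$

Before dividing the loss by $M$,

$$\nabla R(\theta)=2\,\mathbb E\big[(\zeta(\langle X,\theta\rangle)-\zeta(\langle X,\theta^*\rangle))\,\zeta'(\langle X,\theta\rangle)\,X\big].$$

This vanishes at $\theta^*$. The integrand has nonnegative inner product with $w$, so restricting to $E$ gives $\langle\nabla R(\theta),w\rangle\ge\gamma\min_{|t|\le T}\zeta'(t)^2\,\|w\|^2$. ∎

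Apart from the table, the rest of this section uses only (2), the sub-Gaussian bound, and the bounds on $h_i$.

**Proof of Theorem 1.** The matrix $H=\nabla^2R(\theta^*)$ satisfies $\mu_0I\preceq H\preceq I$, so $\kappa\ge1$. Since $\|\nabla R\|\le1$ and some $\theta\in B$ has $\|\theta-\theta^*\|\ge r$, (2) gives $r\le\kappa$. Thus $1/\kappa\le r\le\kappa$. Set

$$r_0=\mu_0/224\le r/224,\qquad\Delta=\mu_0r_0/8.$$

We use the following standard facts [20, §§2.8, 4.2, 4.4].

- An average of $n$ i.i.d. variables with sub-exponential norm $O(1)$ deviates from its mean by more than $t\le1$ with probability at most $2e^{-cnt^2}$.
- A ball of radius $\varrho$ has a $t$-net with at most $(1+2\varrho/t)^p$ points.
- The norm of a vector or symmetric matrix is at most twice the largest absolute value of its linear or quadratic form on a $\frac14$-net of the sphere.

Below, every deviation level is at least $c\kappa^{-2}$, and every net has at most $(2\kappa)^{Cp}$ points. So (3) makes the total failure probability at most $\delta$.

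*Features.* The first part of (4) follows from these facts and $\mathbb EXX^T\preceq I$. A union bound over the samples and a net gives $\max_i\|x_i\|^2\le C(d+\log n)$. Since $\log n\le d+\log\Lambda$, the second part follows, with $C_1\ge1$.

*Gradients.* For a unit vector $u$ we have $|\langle\nabla\ell_i(\theta),u\rangle|\le|\langle x_i,u\rangle|$. Hence $\|\nabla R_n-\nabla R\|\le\Delta/2$ on a $\Delta/6$-net of $B$. By (4) this difference is 3-Lipschitz, so

$$\sup_B\|\nabla R_n-\nabla R\|\le\Delta.\tag{7}$$

*Local convexity.* The same facts give $\|\nabla^2R_n(\theta^*)-H\|\le\mu_0/4$.

Let $F(a)=a^2\min\{r_0|a|,2\}$ and $Q(u)=\frac1n\sum_iF(\langle x_i,u\rangle)$. For $\|u\|\le1$ we have $\mathbb EQ(u)\le r_0\mathbb E|\langle X,u\rangle|^3\le4r_0$. The summands are sub-exponential because $F(a)\le2a^2$. Therefore $Q\le5r_0$ on a $\sqrt{r_0}$-net of the unit ball. The function $\sqrt F$ is $\frac32\sqrt2$-Lipschitz, so $\sqrt Q$ is 3-Lipschitz by (4). Hence $Q\le(\sqrt5+3)^2r_0\le28r_0$ on the unit ball.

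Now $\min\{r_0|a|,2\}\,b^2\le F(a)+F(b)$ for all $a,b$. For $\|u\|,\|u'\|\le1$ this yields

$$\big|u^T\big(\nabla^2R_n(\theta^*+r_0u')-\nabla^2R_n(\theta^*)\big)u\big|\le Q(u')+Q(u)\le56r_0=\mu_0/4.$$

So $R_n$ is $\mu_0/2$-strongly convex on the ball of radius $r_0$ about $\theta^*$, which lies in $B$.

*Conclusion.* Let $\hat\theta$ minimize $R_n$ on this small ball, and put $v=\hat\theta-\theta^*$. Strong convexity and $\|\nabla R_n(\theta^*)\|\le\Delta$ give $\|v\|\le2\Delta/\mu_0=r_0/4$. Thus $\hat\theta$ is interior, $\nabla R_n(\hat\theta)=0$, and (5) holds on the small ball.

Next let $\theta=\theta^*+w\in B$ with $\|w\|\ge r_0$. The Hessian of $R$ is 4-Lipschitz, because $\mathbb E|\langle X,a\rangle|\langle X,u\rangle^2\le4\|a\|$ for unit $u$. So $\|\nabla R(\theta^*+a)-Ha\|\le2\|a\|^2$ for all $a$. Taking $a=v$ and using (7) gives $\|Hv\|\le\Delta+2\|v\|^2\le2\Delta$. Taking $a=w$ gives

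$$|\langle\nabla R(\theta),v\rangle|\le2\Delta\|w\|+2\|w\|^2\|v\|.$$

Since $\|w-v\|\le\frac54\|w\|$, (2) and (7) imply

$$\langle\nabla R_n(\theta),w-v\rangle\ge\mu_0\|w\|^2-\tfrac{13}4\Delta\|w\|-\tfrac{r_0}2\|w\|^2\ge\tfrac{\mu_0}2\|w\|^2\ge\mu\|w-v\|^2.\qquad∎$$

Fix data satisfying (4) and (5). Since $\log^2\Lambda\le64\Lambda^{1/4}$, a large enough $C_0$ in (3) ensures

$$\Lambda\ge256,\qquad320\kappa^2\le\Lambda^{1/2},\qquad\frac{D\log\Lambda}{\mu^2n}=\frac{16C_1\kappa^2\log^2\Lambda}{\Lambda}\le\frac{\Lambda^{-1/4}}{48}.\tag{8}$$

In particular $q\le1/2$ for every method, and $D\eta/\mu\le\Lambda^{-1/4}/48$ for SVRG and SAGA. Write

$$e=\theta-\hat\theta,\qquad\hat z_j=\langle x_j,\hat\theta\rangle,\qquad A=\frac1n\sum_j(\alpha_j-h_j(\hat z_j))^2 .$$

The next two lemmas use only two properties of a call in stage $s$. Its answer is determined by its arguments and the past, and its error is at most $\xi=\xi_s$. They therefore apply to the cache, the table and exact evaluation alike.

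**Lemma 2.** *Conditionally on the past, one step of SVRG or SAGA satisfies*

$$\mathbb E\|e^+\|^2\le(1-\eta\mu)\|e\|^2+5\eta\xi^2/\mu+3D\eta^2A.$$

*A batch step satisfies the same bound without the last term.*

*Proof.* Let $\bar h_j$ be the answer that would be returned if $j$ were drawn. Then $\bar v=\mathbb Ev=\frac1n\sum_j\bar h_jx_j$. By (4), $\|\bar v-\nabla R_n(\theta)\|\le\sqrt2\,\xi$, and so $\|\bar v\|^2\le8\|e\|^2+4\xi^2$. Also

$$\mathbb E\|v-\bar v\|^2\le\frac Dn\sum_j(\bar h_j-\alpha_j)^2\le3D(\xi^2+2\|e\|^2+A).$$

The projection is nonexpansive and $D\ge1$, so (5) gives

$$\mathbb E\|e^+\|^2\le(1-2\eta\mu)\|e\|^2+2\sqrt2\,\eta\xi\|e\|+\eta^2D(14\|e\|^2+7\xi^2+3A).$$

Now use $2\sqrt2\,\xi\|e\|\le\frac\mu2\|e\|^2+4\xi^2/\mu$ and $\eta\le\mu/(28D)$. For the batch method $v=\bar v$, and the same computation applies with $D=1$ and $A=0$. ∎

**Lemma 3.** *At the start of stage $s$, $\mathbb E\|e\|^2\le9r^2q^{2s}$. Every iterate within stage $s$ satisfies $\mathbb E\|e\|^2\le10r^2q^{2s}$.*

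*Proof.* Let $V=\|e\|^2+A/8$ for SAGA and $V=\|e\|^2$ otherwise. Let $V_k$ be its value after $k$ steps of a stage. We show that, conditionally on the start of the stage,

$$\mathbb EV_k\le c_kV_0+12\xi^2/\mu^2,\qquad c_k\le1,\quad c_m\le q^2/2.\tag{9}$$

*Batch.* Iterating Lemma 2 gives (9) with $c_k=(1-\eta\mu)^k$, and $c_m\le e^{-3}\le1/8$.

*SVRG.* Throughout the stage $A\le4V_0+2\xi^2$. Lemma 2 gives

$$\mathbb EV_{k+1}\le(1-\eta\mu)\mathbb EV_k+12D\eta^2V_0+6\eta\xi^2/\mu.$$

So we may take $c_k=(1-\eta\mu)^k+\big(1-(1-\eta\mu)^k\big)12D\eta/\mu$. By (8), $c_k\le1$ and $c_m\le\Lambda^{-1}+\Lambda^{-1/4}/4\le q^2/2$.

*SAGA.* One step gives $\mathbb EA^+\le(1-\frac1n)A+\frac1n(4\|e\|^2+2\xi^2)$. Moreover $\eta\mu=1/n$ and $3D\eta^2\le1/(16n)$. Together with Lemma 2,

$$\mathbb EV^+\le\Big(1-\frac1{2n}\Big)V+\frac{6\xi^2}{\mu^2n}.$$

So (9) holds with $c_k=(1-\frac1{2n})^k$, and $c_m\le e^{-5/2}\le1/8$.

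Initially $\|e\|\le2r$ and $A\le16r^2+2\xi_0^2$, so $V\le9r^2$. Since $12\xi_s^2/\mu^2=3r^2q^{2s+2}$, both claims follow from (9) by induction on $s$. ∎

We now count evaluations. Each stage makes at most $bn$ calls, where $b=2$ for SVRG, $b=6$ for SAGA and $b=m$ for the batch method. Let $a=5$ for SVRG and $a=\log_2(640\kappa^2)$ otherwise. By (8) and $r\le\kappa$,

$$40r^2/\xi_0\le320\kappa^2/q\le q^{-a}.\tag{10}$$

**Lemma 4.** *Suppose the caches are first used in stage $s_1\ge0$. The number of evaluations they make is at most*

$$n\log_\phi\max\Big\{1,\frac S{\max\{s_1,1\}}\Big\}+Z,\qquad\text{where }Z\ge0\text{ and }\mathbb EZ\le Cabn.$$

*Proof.* Let $f(s)=s-\sqrt{as}$, which is increasing for $s\ge16a$. Call a request $(i,t)$ in stage $s$ *regular* if

$$s\ge16a\qquad\text{and}\qquad(t-\hat z_i)^2\le\tfrac12\xi_0q^{2f(s)}.$$

Let $Z_i$ be the number of irregular calls to sample $i$.

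*Irregular calls are few.* Every call has $t-\hat z_i=\langle x_i,e\rangle$. It either belongs to a sweep over all samples or has a fresh uniform index. By (4) and Lemma 3, the expected sum of $(t-\hat z_i)^2$ over stage $s$ is at most $20bnr^2q^{2s}$.

For $s\ge16a$, Markov's inequality and (10) bound the expected number of irregular calls in stage $s$ by

$$bn\,q^{2\sqrt{as}-a}\le bn\,2^{-\sqrt s}.$$

The earlier stages contain at most $(16a+1)bn$ calls. Hence $\mathbb E\sum_iZ_i\le Cabn$.

*Regular evaluations are sparse.* Consider a run of consecutive evaluations of $h_i$, all caused by regular calls. Let them occur at points $t_1,\dots,t_J$ in stages $\sigma_1\le\dots\le\sigma_J$. For $j\ge3$ the cache held $t_{j-1}$ and $t_{j-2}$, and the test in Algorithm 1 failed. By the triangle inequality through $\hat z_i$,

$$2\xi_0q^{\sigma_j}<|t_j-t_{j-1}|\,|t_j-t_{j-2}|\le2\xi_0\,q^{f(\sigma_{j-1})+f(\sigma_{j-2})}.$$

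Therefore

$$\sigma_j\ge(1-\vartheta_j)(\sigma_{j-1}+\sigma_{j-2}),\qquad\vartheta_j=\sqrt{a/\sigma_{j-2}}\le\tfrac14 .$$

In particular $\sigma_j\ge\frac32\sigma_{j-2}$. So $\sum_j\vartheta_j\le\frac12(1-\sqrt{2/3})^{-1}\le3$, and $\prod_j(1-\vartheta_j)\ge e^{-6}$. Using $\phi^2=\phi+1$, induction gives

$$\sigma_j\ge\sigma_1\phi^{j-2}\prod_{l=3}^j(1-\vartheta_l).$$

Hence $J\le\log_\phi(\sigma_J/\sigma_1)+15$.

The regular evaluations of sample $i$ form at most $Z_i+1$ such runs. Their stages are nondecreasing and lie between $\max\{s_1,1\}$ and $S$, so the logarithms add up to at most the one in the statement. Adding the irregular evaluations and summing over $i$ proves the lemma with $Z=15n+16\sum_iZ_i$. ∎

**Proof of Theorem 2.** We first check that the table is accurate enough. By (8), $|\langle x_i,\theta\rangle|\le\kappa\sqrt D\le\sqrt n$ on $B$, so every call is within its range. Its interpolation error is at most $\frac18(2/\sqrt n)^2\le1/n$. Lemma 3 therefore applies to all variants, and the choice of $S$ gives the stated accuracy.

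We have $S\le8(1+\log(1/\varepsilon)/\log\Lambda)$ for SVRG and $S\le3(1+\log_2(1/\varepsilon))$ otherwise. With exact evaluation $N\le bnS$, which proves the last statement. Lemma 4 with $s_1=0$ proves the first three bounds, after adding $O(n)$ to $Z$.

With the table, the caches start at the first $s_1$ such that $\xi_0q^{s_1}<1/n$. By (8) and $r\ge1/\kappa$,

$$\xi_0\ge q/(8\kappa^2)\ge\Lambda^{-5/8}\ge n^{-5/8}.$$

So $s_1\ge3\log n/\log\Lambda$, and $S/s_1\le3(1+\log(1/\varepsilon)/\log n)$. Lemma 4 and the $4n+2$ table evaluations give the fourth bound. ∎

## B Robust regression

**Lemma 5.** *Under Assumption 2, (2) holds with a constant $\mu_0>0$ that depends only on $g,L_\psi,\gamma,r$.*

*Proof.* The function $g$ is odd. With $w=\theta-\theta^*$, before dividing the loss by $M$, we have $\nabla R(\theta)=\mathbb E[g(\langle X,w\rangle)X]$. This vanishes at $w=0$. Since $tg(t)\ge0$ for all $t$, (6) gives

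$$\langle\nabla R(\theta),w\rangle\ge\frac\gamma2\inf_{0<t\le2T}\frac{g(t)}t\,\|w\|^2.$$

The infimum is positive because $g$ is continuous, $g>0$ on $(0,\infty)$ and $g'(0)>0$. ∎

**Proof of Theorem 3.** With Lemma 5 in place of Lemma 1, Appendix A applies unchanged, except for the range of the table. If $\max_i|y_i|\le\sqrt n$, then $|y_i-\langle x_i,\theta\rangle|\le2\sqrt n$ on $B$, so the table of $\psi$ covers every call. ∎

## C Lower bound

Take $\delta=n^{-3}$. By choosing $C_2$ large, we may assume that $n$ and $\Lambda$ are larger, and $D/n$ smaller, than any absolute constants we need. In this section we do not divide the loss by $M$. This changes only absolute constants.

### C.1 The family of links

We use the following notation.

| | Classification | Regression |
|---|---|---|
| Base link $u_0(t)$ | $1/(1+e^{-t})$ | $\log(1+t^2)$ |
| Argument $a_i(\theta)$ | $\langle x_i,\theta\rangle$ | $y_i-\langle x_i,\theta\rangle$ |
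| Site $z_i(\theta)$ | $a_i(\theta)$ | $\lvert a_i(\theta)\rvert$ |
| Interval $I$ | $[-\log n,\log n]$ | $[n^{-4},\log n]$ |
| Perturbed link | $\zeta=u_0+\beta$ | $\rho(t)=u_0(t)+\beta(\lvert t\rvert)$ |

A smooth function $\beta$ is *admissible* if it is supported in $I$ and its derivatives of orders $0$ to $3$ are bounded by $n^{-6}$. The family consists of the links with admissible $\beta$.

In classification, $u_0'\ge1/(4n)$ on $I$. Hence $\zeta'\ge u_0'/2$ everywhere. Also $\min\{\zeta,1-\zeta\}\ge1/(4n)$ on $I$.

In regression, $u_0'\ge n^{-4}$ on $I$, so $\psi\ge u_0'/2$ on $[0,\infty)$. If $\mathsf n$ is the standard normal density, then

$$g(z)=\int_0^\infty\psi(t)\,\big(\mathsf n(t-z)-\mathsf n(t+z)\big)\,dt .$$

For $z>0$ the kernel is positive. So $g$ is at least half of its base version, which is positive and has positive slope at $0$.

By the proofs of Lemmas 1 and 5, all links in the family satisfy the assumptions with common absolute values of $M$ and $\kappa$.

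Call a pair (link, data) *good* if the conclusions of Theorem 1 hold. Take two good pairs, with losses $R_n,\tilde R_n$ and minimizers $\hat\theta,\tilde\theta$. By (5),

$$\|\tilde\theta-\hat\theta\|\le C\|\nabla R_n(\tilde\theta)\|=C\|\nabla R_n(\tilde\theta)-\nabla\tilde R_n(\tilde\theta)\|.\tag{11}$$

**Lemma 6.** *Draw the data from the base model. With probability $1-O(1/n)$, the base pair is good and its minimizer $\theta^\circ$ satisfies, for all $i\ne j$,*

$$\|x_i\|\ge n^{-2},\qquad4n^{-4}<|a_i(\theta^\circ)|\le\log n-1,\qquad|a_i(\theta^\circ)\pm a_j(\theta^\circ)|>4n^{-4}.$$

*Proof.* The first bound fails for a given $i$ with probability at most $n^{-2}$.

For the upper bound on $|a_i|$, replace sample $i$ by an independent copy. Let $\tilde\theta$ be the new minimizer, or $0$ if the new pair is not good. If both pairs are good, (11) gives $|a_i(\theta^\circ)-a_i(\tilde\theta)|\le CD/n\le1$. Given $\tilde\theta$, the variable $a_i(\tilde\theta)$ is centered Gaussian with variance at most 17. So the bound fails with probability $O(n^{-3})$.

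For the lower bounds, fix $i$. Let $\omega$ be the first coordinate of $x_i$ in classification, and $\omega=y_i$ in regression. Given all other entries of the data, $\omega$ has density at most 1. In classification this holds because each label has probability $1/2$ given the other coordinates of $x_i$.

Take two good data sets that differ only by an increase of $\omega$ by $t>0$. On $B$, the gradient of $\ell_i$ changes by at most $C\sqrt D\,t$. By (11), the minimizer moves by at most $C\sqrt D\,t/n$. This movement changes every argument by at most $CDt/n\le t/8$.

The direct effect of $\omega$ raises $a_i$ by $t$ in regression. In classification it raises $a_i$ by at least $3t/4$, since the first coordinate of the minimizer is at least $3/4$. So each of $a_i$, $a_i+a_j$ and $a_i-a_j$, evaluated at the minimizer, increases by at least $t/2$.

Consequently, the values of $\omega$ for which the pair is good and a given one of these quantities lies in $[-4n^{-4},4n^{-4}]$ form a set of diameter at most $16n^{-4}$. A union bound finishes the proof. ∎

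For such data, the windows

$$W_i=[z_i(\theta^\circ)-2n^{-4},\ z_i(\theta^\circ)+2n^{-4}]$$

are disjoint and contained in $I$. An admissible $\beta$ changes each $h_i$ by at most $Cn^{-6}$. If the perturbed pair is good, with minimizer $\hat\theta$, then (4) and (11) give

$$|a_i(\hat\theta)-a_i(\theta^\circ)|\le C\sqrt D\,n^{-6}\le n^{-4}.\tag{12}$$

In particular $z_i(\hat\theta)\in W_i$, and $a_i(\hat\theta)$ has the sign of $a_i(\theta^\circ)$.

### C.2 A random link

Let $K$ be the largest integer with $42\phi^K\le\log(1/\varepsilon)/\log n$. If $K<1$, then $\Phi(\varepsilon,n)\le9$ and there is nothing to prove. Otherwise $K\ge\Phi(\varepsilon,n)-9$, so it suffices to show $N\ge nK$.

Define

$$l_{-1}=5,\quad l_0=6,\quad l_k=l_{k-1}+l_{k-2}+2k+15,\qquad s_k=n^{-l_k},\quad w_k=s_{k-2}/8 .$$

The numbers $l_k+2k+21$ obey the Fibonacci recursion with initial values 24 and 27. Hence $l_k\le40\phi^k$. Also $s_{k+1}\le s_k/n$.

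Fix a smooth function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let

$$\beta(x)=\sum_{k,c,j}G_{k,c,j}\;n^{-7-k}\,w_k^3\Big(\frac{x-c}{w_k}\Big)^j\chi\Big(\frac{x-c}{w_k}\Big).\tag{13}$$

The sum is over $1\le k\le K$, $j\in\{0,1,2\}$, and all centers $c\in w_k\mathbb Z$ with $[c-2w_k,c+2w_k]\subset I$. The coefficient vector $G$ is standard Gaussian.

Level $k$ has at most $n^{1+40\phi^k}$ terms. The probability that some $|G_{k,c,j}|$ exceeds $n^{k/2}$ is therefore at most

$$\sum_{k\ge1}2n^{1+40\phi^k}e^{-n^k/2}=O(1/n).$$

Each point meets the supports of at most 15 terms per level. So outside this event, the derivatives of $\beta$ of orders 0 to 3 are at most $C\sum_kn^{-7-k/2}\le n^{-6}$, and $\beta$ is admissible.

Draw the data from the base model, independently of $G$. In regression this is the correct law for every link. In classification it is within total variation $n^{-5}$ of the correct law for every admissible $\beta$.

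By averaging, we can fix the algorithm's internal randomness, and data satisfying Lemma 6, so that the following holds. Let $\mathcal G$ be the event that $\beta$ is admissible and the perturbed pair is good. Then, over $G$ alone,

$$\mathbb P(\mathcal G\text{ holds and the algorithm succeeds})\ge1/4.\tag{14}$$

### C.3 Progress within one window

The answer to a query $(i,\theta)$ is determined by $\beta(t)$ and $\beta'(t)$ at the *query point* $t=z_i(\theta)$. We reveal these two numbers, which are linear functionals of $G$. After the algorithm outputs $\theta^{\rm out}$, we append $n$ further queries at the points $z_i(\theta^{\rm out})$.

Let $t_{i,k}$ be the $k$th query point that lies in $W_i$. For $k\le K$, let $\mathcal H_{i,k}$ be the event that $\mathcal G$ holds, $t_{i,k}$ exists, and

$$|t_{i,k}-z_i(\hat\theta)|\le s_k,\qquad|t_{i,j}-z_i(\hat\theta)|>s_j\quad\text{for all }j<k.$$

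**Lemma 7.** $\mathbb P(\mathcal H_{i,k})\le Cn^{-2-k}$.

*Proof.* Condition on the history just before the $k$th query in $W_i$ is answered. This history determines $t=t_{i,k}$ and all earlier query points. By (12) and the triangle inequality, $\mathcal H_{i,k}$ is impossible unless

$$|t-z_i(\theta^\circ)|\le n^{-4}+s_k,\qquad|t-t_{i,j}|\ge s_j/2\quad\text{for all }j<k.$$

Assume these inequalities.

*An unobserved direction.* Let $w=w_k$, let $c\in w\mathbb Z$ be nearest to $t$, and let $J=[c-2w,c+2w]$. All points of $J$ are at distance less than $s_{k-2}/2$ from $t$. So $J\subset W_i$, and the only earlier query point that can lie in $J$ is $t_{i,k-1}$.

If that point exists and lies in $J$, call it $t_*$. Otherwise let $t_*=c+2w$. In both cases $|t-t_*|\ge s_{k-1}/2$. Define

$$\pi(x)=n^{-7-k}\,w\,(x-t_*)^2\,\chi\big((x-c)/w\big).$$

Both $\pi$ and $\pi'$ vanish at all earlier query points. Moreover, $\pi$ is a combination of the three terms of (13) with indices $(k,c)$. Its coefficient vector $v$ has entries $(b^2,-2b,1)$ in those places, where $b=(t_*-c)/w\in[-2,2]$. So $\|v\|\le6$.

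Given adaptively chosen linear observations of a standard Gaussian vector, its projection onto their common kernel is still standard Gaussian. This follows by conditioning on the observations one at a time. Here $v$ is determined by the history and lies in that kernel. So, conditionally, $G=G^\perp+Tv$, where $T\sim\mathcal N(0,\|v\|^{-2})$ is independent of $G^\perp$. Changing $T$ does not change the history.

Fix $G^\perp$. Since $T$ has density at most 3, it suffices to show that any two values $T,\tilde T$ giving $\mathcal H_{i,k}$ satisfy $|T-\tilde T|\le Cn^{-2-k}$.

*The two scalar derivatives are close.* Let $\hat\theta,\tilde\theta$ be the two minimizers, and put $z=z_i(\tilde\theta)$. The two perturbations agree outside $W_i$, while $z_j(\tilde\theta)\in W_j$ for $j\ne i$. Hence

$$\nabla R_n(\tilde\theta)=\nabla R_n(\tilde\theta)-\nabla\tilde R_n(\tilde\theta)=\frac\Gamma n\,x_i,\qquad\Gamma=(h_i-\tilde h_i)(\langle x_i,\tilde\theta\rangle).$$

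Both sites of sample $i$ are within $s_k$ of $t$, and both arguments have the same sign. So $|\langle x_i,\tilde\theta-\hat\theta\rangle|\le2s_k$. By (5) and the Lipschitz continuity of $\nabla R_n$,

$$\|\tilde\theta-\hat\theta\|^2\le C|\Gamma|s_k/n,\qquad|\Gamma|\,\|x_i\|/n\le C\|\tilde\theta-\hat\theta\|.$$

Combining these gives

$$|\Gamma|\le Cns_k/\|x_i\|^2\le Cn^5s_k.\tag{15}$$

*Hence the two coefficients are close.* Since $|z-t|\le s_k$, we have $|z-c|<w$ and $s_{k-1}/4\le|z-t_*|\le3w$. Thus

$$|\pi'(z)|\ge n^{-7-k}s_{k-1}s_{k-2}/16,\qquad|\pi(z)|\le2w|\pi'(z)|\le n^{-5}|\pi'(z)|.$$

In regression, $|\Gamma|=|T-\tilde T|\,|\pi'(z)|$. In classification,

$$|\Gamma|=2|T-\tilde T|\,\big|(\tilde\zeta(z)-y_i)\pi'(z)+\zeta'(z)\pi(z)\big|\ge\frac{|T-\tilde T|\,|\pi'(z)|}{4n},$$

because $|\tilde\zeta(z)-y_i|\ge1/(4n)$ and $|\zeta'|\le1$. In both cases (15) yields

$$|T-\tilde T|\le\frac{Cn^{13+k}s_k}{s_{k-1}s_{k-2}}=Cn^{-2-k}.\qquad∎$$

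**Proof of Theorem 4.** By Lemma 7, the union of all events $\mathcal H_{i,k}$ has probability $O(n^{-2})$. By (14), there is an outcome in $\mathcal G$ on which the algorithm succeeds and none of these events occurs. On this outcome, for every $i$,

$$|z_i(\theta^{\rm out})-z_i(\hat\theta)|\le3\sqrt D\,\varepsilon\le n^{1-42\phi^K}\le s_K.$$

So the appended query for sample $i$ lies in $W_i$. It is not among the first $K$ queries in $W_i$, since otherwise some $\mathcal H_{i,k}$ would occur. Each of the $n$ disjoint windows therefore contains at least $K+1$ of the at most $N+n$ queries. Hence $N\ge nK\ge n\Phi(\varepsilon,n)-9n$. ∎
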